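# Exact stability criteria for perturbed abstract inequality systems with nonclosed convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution map of the system $F(x)+E(x)\in K$ in Banach spaces, where $K$ is convex but not necessarily closed and $E$ is a nonlinear perturbation. We introduce the class of Fréchet representable sets. It contains the cones treated by Li and Ng and all continuous linear images of closed convex subsets of Fréchet spaces. For such $K$ and $F$ of class $C^1$, the solution map is Lipschitz-like under $C^1$ perturbations if the linearized system stays consistent under small affine perturbations. The converse holds if the domain has a Lipschitz $C^1$ bump function, in particular if it is reflexive. For Banach representable $K$, strictly differentiable $F$, and Lipschitz perturbations, Robinson's condition is necessary and sufficient in all Banach spaces. The exact Lipschitzian bound, when finite, is that of the system defined by $\overline K$. Examples show that Robinson's condition does not suffice in the Fréchet case and that representability cannot be omitted.

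**Key words.** abstract inequality, nonclosed convex set, error bound, Lipschitz-like continuity, Baire category

**AMS subject classifications.** 90C48, 90C31, 49J53, 49K40

## 1. Introduction

Let $F$ map an open subset of a Banach space $X$ into a Banach space $Y$, and let $K\subseteq Y$ be convex. This paper concerns the system

$$F(x)\in K \tag{1.1}$$

and its perturbations

$$F(x)+E(x)\in K, \tag{1.2}$$

whose solution sets are denoted by $\mathcal S(E)$. For a cone $K$, (1.1) is the abstract inequality $F(x)\ge_K0$. We ask when $\mathcal S$ is Lipschitz-like in the sense of Aubin [2] around $(0,x_0)$, where $x_0$ solves (1.1), and with what modulus.

The set $K$ need not be closed. Nonclosed sets arise from strict inequalities, from the elimination of auxiliary variables, and from regularity requirements, as when $F(x)$ must be a nonnegative smooth function while the data are measured in $L^2$.

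Write $C:=\overline K$, $y_0:=F(x_0)$, and $A:=F'(x_0)$. We use *Robinson's condition*

$$0\in\operatorname{int}(y_0+AX-K) \tag{R}$$

and the stronger condition that the linearized system be *stably consistent*: for some $\sigma>0$,

$$(y+TX)\cap K\neq\emptyset\quad\text{whenever }\|y-y_0\|<\sigma,\ T\in\mathcal L(X,Y),\ \|T-A\|<\sigma. \tag{SC}$$

The earlier results closest to ours are the following.

- *Closed sets.* Here (R) characterizes Lipschitz-like continuity, by the work of Robinson [15, 16]; see also [3]. The modulus follows from Milyutin's perturbation theorem [10] and the formula of Ioffe and Sekiguchi [11]. For linear semi-infinite systems, stable consistency is equivalent to lower semicontinuity [8].
- *Nonclosed sets, convex data.* The Robinson–Ursescu theorem extends to relations whose graphs are projections of cs-closed sets in Fréchet spaces [1, 18]. A nonlinear perturbation destroys the convexity on which these results rest.
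- *Nonclosed graphs, approximate solutions.* Cibulka [4] proved that almost regularity survives Lipschitz perturbations without any completeness. This gives points with arbitrarily small residual, but not solutions.
- *Nonclosed cones, nonlinear data.* Li and Ng [14] assume that $X$ is reflexive, that $F$ is $C^2$ and satisfies a weak $\gamma$-condition, and that the process $T_{x_0}u:=Au-C$ has a normed inverse. They also assume that the cone $\operatorname{srec}K:=\{c:c+C\subseteq K\}$ meets the range $\mathrm R(T_{x_0})$. Their main result [14, Theorem 4.12] gives two sufficient conditions for Lipschitz-like continuity under $C^2$ perturbations whose derivatives take values in $\mathrm R(T_{x_0})$. In one of the two cases it bounds the modulus by $\|T_{x_0}^{-1}\|_{\rm d}$.

We replace these sufficient conditions by characterizations, for a much larger class of sets (Definition 2.2). Our main result, Theorem 4.6, has two parts.

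1. If $K$ is Banach representable and $F$ is strictly differentiable at $x_0$, then (R) is equivalent to Lipschitz-like continuity under all Lipschitz perturbations.
2. If $K$ is Fréchet representable and $F$ is $C^1$, then (SC) implies Lipschitz-like continuity under all $C^1$ perturbations. The converse holds when $X$ has a Lipschitz $C^1$ bump function, which covers the reflexive setting of [14].

In both parts the exact modulus is the number $\kappa$ in (2.2). The first part already contains [14, Theorem 4.12]; see Remark 4.1. When $A$ is a norm limit of finite-rank operators, as in semi-infinite programming, we obtain a characterization for every convex $K$ (Corollary 4.8).

If $K$ is a linear image of a closed convex set in a *Banach* space, the sufficiency of (R) can also be obtained by applying Robinson's theorem to a lifted system. In the Fréchet case such a lifting may not exist, and (R) is not sufficient (Example 4.1). Our main tool is instead a density theorem (Theorem 3.5): under a transversality condition, $G^{-1}(K)$ is dense in $G^{-1}(C)$. Its proof combines Graves' iteration [9], the abstract Mittag-Leffler argument (see [7]), and a category argument. Unlike the Nash–Moser-type theorems of [6, 12], it requires no estimates that are uniform in the base point.

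## 2. Preliminaries

All spaces are real. We write $\mathbb B(x,t)$ for an open ball, $\mathbb B$ and $\overline{\mathbb B}$ for the open and closed unit balls, and $\operatorname{Lip}$ for the least Lipschitz constant. The interior of $K$ relative to its closed affine hull is $\operatorname{ri}K$. Throughout the paper we assume that

$$
\begin{cases}
X,Y\text{ are Banach spaces},\ K\subseteq Y\text{ is convex},\ C=\overline K,\\
F:\mathbb B(x_0,r)\to Y,\quad y_0=F(x_0)\in K,\quad A\in\mathcal L(X,Y),\\
\omega(t):=\operatorname{Lip}\big((F-A)|_{\mathbb B(x_0,t)}\big)\to0\ \text{ as }t\downarrow0.
\end{cases}\tag{2.1}
$$

The last line says that $F$ is strictly differentiable at $x_0$. Put $h(y^*):=\sup_{c\in C}\langle y^*,c-y_0\rangle\in[0,+\infty]$ and

$$
\beta_s:=\inf_{\|y^*\|=1}\big\{\|A^*y^*\|+s\,h(y^*)\big\},\qquad \kappa:=\Big(\sup_{s>0}\beta_s\Big)^{-1}\in[0,+\infty]. \tag{2.2}
$$

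This is the expression of [11] for the regularity modulus of $u\mapsto y_0+Au-C$.

We use the Robinson–Ursescu theorem [16, 17] in the following form.

**Lemma 2.1.** *Let $N$ be a closed convex subset of a Banach space $W$, and let $P\in\mathcal L(W,Y)$, $T\in\mathcal L(X,Y)$. If $0\in\operatorname{int}(y+TX-PN)$, then there are $\rho,R>0$ and a bounded closed convex set $D\subseteq N$ with*
$$\rho\overline{\mathbb B}\subseteq y+T(R\overline{\mathbb B})-PD.$$

In particular, if $0\in\operatorname{int}(y_0+AX-C)$, then $\beta_{1/R}\ge\rho/R$ for some $\rho,R>0$, and so $\kappa<+\infty$.

**Definition 2.2.** A *representation* of $K$ is a triple $(Z,M,J)$, where $Z$ is a Fréchet space, $M\subseteq Z$ is closed and convex, and $J:Z\to Y$ is continuous and linear, such that
$$K\subseteq JM\qquad\text{and}\qquad\{z\in M:Jz\in K\}\ \text{ is residual in }M.$$
We call $K$ *Fréchet representable* if it has a representation, and *Banach representable* if $Z$ can be taken to be a Banach space.

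Residual subsets of $M$ are dense, so $K\subseteq JM\subseteq C$. Recall that a set is *cs-closed* if it contains the sum of every convergent convex series of its elements. Closed convex sets have this property.

**Proposition 2.3.**

(i) *If $K$ is residual in $C$, in particular if $K$ is a $G_\delta$ set or $\operatorname{ri}K\ne\emptyset$, then $K$ has a Banach representation with $JM=C$.*

(ii) *The same holds if $K$ is a cone ($\lambda K\subseteq K$ for $\lambda>0$) with $\operatorname{srec}K\neq\emptyset$.*

(iii) *A continuous linear image of a cs-closed subset of a Fréchet (respectively, Banach) space is Fréchet (respectively, Banach) representable.*

*Proof.* For (i), take $(Y,C,I)$.

For (ii), fix $c\in\operatorname{srec}K\subseteq K$ and take $Z=Y\times\mathbb R$, $M=C\times[0,\infty)$, $J(y,t)=y+tc$. Then $JM=C$, and $J$ maps the dense open subset $C\times(0,\infty)$ of $M$ into $K$.

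For (iii), let $K=P(D)$, where $D$ is cs-closed in a Fréchet space with seminorms $q_n$. Let $Z$ consist of the real families $(\lambda_d)_{d\in D}$ for which all the norms $\sum_d|\lambda_d|(1+q_n(d))$ are finite. Take $M=\{\lambda\in Z:\lambda\ge0,\ \sum_d\lambda_d=1\}$ and $J\lambda=P(\sum_d\lambda_dd)$. Then $JM=K$, and $Z$ is a Banach space if a single norm $q_n$ suffices. ∎

We associate a sequence of Banach spaces with a representation. Choose seminorms $p_1\le p_2\le\cdots$ defining the topology of $Z$, with $\|Jz\|\le p_1(z)$. If $Z$ is a Banach space, take them all equal to one equivalent norm. For $n\ge1$, let $Z_n$ be the completion of $Z/\ker p_n$ and let $\pi_n:Z\to Z_n$ be the canonical map. Put $Z_0:=Y$ and $\pi_0:=J$.

For $n\geq0$ let $M_n:=\overline{\pi_nM}$, so that $M_0=C$. There are operators $\theta_n:Z_{n+1}\to Z_n$ and $J_n:Z_n\to Y$ of norm at most one such that $\theta_n\pi_{n+1}=\pi_n$, $J_n\pi_n=J$, and $J_0=I$. They satisfy

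$$\theta_nM_{n+1}\subseteq M_n,\qquad J_n\theta_n=J_{n+1},\qquad K\subseteq J_nM_n. \tag{2.3}$$

**Lemma 2.4.** *If $w_n\in M_n$ and $\theta_nw_{n+1}=w_n$ for all $n\ge0$, then some $z\in M$ satisfies $\pi_nz=w_n$ for all $n$.*

*Proof.* Choose $z_m\in M$ with $\|\pi_mz_m-w_m\|\le2^{-m}$. Then $\|\pi_nz_m-w_n\|\le2^{-m}$ for $m\ge n$. Hence $(z_m)$ is a Cauchy sequence, and its limit is the required point. ∎

## 3. Error bounds and density of solutions

For $x\in X$ and $t\in(0,+\infty]$, call a map $G:\mathbb B(x,t)\to Y$ *$\delta$-close* if
$$\|G(x)-y_0\|<\delta\quad\text{and}\quad\operatorname{Lip}(G-A)<\delta.$$
We begin with the error bound for the closed set $C$. It is classical in substance, and we include the proof to obtain the uniformity needed later.

**Proposition 3.1.** *Let $\kappa<\ell<+\infty$. There is $\delta>0$ with the following property. If $G:\mathbb B(x,t)\to Y$ is $\delta$-close and $d:=\mathrm d(G(x),C)<t/\ell$, then $G(\bar x)\in C$ for some $\bar x$ with $\|\bar x-x\|\le\ell d$.*

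*Proof.* Choose $b>1/\ell$ and $s>0$ with $\beta_s\ge b$. By the separation theorem,
$$b\overline{\mathbb B}\subseteq\overline{s(C-y_0)-A\overline{\mathbb B}}. \tag{3.1}$$
Choose $\lambda\in(0,1)$ with $\ell':=1/(b(1-\lambda))<\ell$. Then choose $\delta>0$ with
$$s\delta\le b,\qquad 2\delta+s\delta\big(2+(\|A\|+\delta)\ell\big)\le\lambda b.$$

We may suppose $d>0$. Since $d<\delta$, there is $c_0\in C$ such that $\rho:=\|G(x)-c_0\|$ satisfies $\rho<\delta$ and $\ell'\rho<\ell d$. Put $\xi_0=x$ and $t_n=\lambda^n\rho/b$. We construct $\xi_n\in X$ and $c_n\in C$ with
$$\|G(\xi_n)-c_n\|\le bt_n,\qquad\|\xi_{n+1}-\xi_n\|\le t_n.$$
These inequalities keep $\|\xi_n-x\|\le\ell'\rho<\min\{t,\ell\delta\}$, and therefore $\|c_n-y_0\|\le\delta(2+(\|A\|+\delta)\ell)$.

Given $\xi_n$ and $c_n$, let $v=(G(\xi_n)-c_n)/t_n$. By (3.1) there are $c\in C$ and $u\in\overline{\mathbb B}$ with $\|v+Au-s(c-y_0)\|\le\delta$. Set $\xi_{n+1}=\xi_n+t_nu$ and $c_{n+1}=c_n+st_n(c-c_n)$. The latter point lies in $C$ because $st_n\le1$. Now
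$$
\begin{aligned}
G(\xi_{n+1})-c_{n+1}={}&[G(\xi_{n+1})-G(\xi_n)-t_nAu]\\
&+t_n[v+Au-s(c-y_0)]+st_n(c_n-y_0)
\end{aligned}
$$
has norm at most $t_n(2\delta+s\|c_n-y_0\|)\le bt_{n+1}$. The point $\bar x=\lim\xi_n$ is as required. ∎

To pass from $C$ to $K$, fix a representation $(Z,M,J)$.

**Definition 3.2.** A map $G$ defined near $x$ is *transversal at $x$* if, for each $n\ge1$, there are $T\in\mathcal L(X,Y)$, numbers $\rho,R>0$, and a bounded closed convex set $D\subseteq M_n$ such that
$$\rho\overline{\mathbb B}\subseteq G(x)+T(R\overline{\mathbb B})-J_nD \tag{3.2}$$
and $G-T$ is Lipschitz near $x$ with constant $\rho/(4R)$.

The data may depend arbitrarily on $n$ and $x$. Replacing $(T,R)$ by $(2T,R/2)$ shows that

$$G\text{ transversal at }x\ \Longrightarrow\ 2G-G(x)\text{ transversal at }x. \tag{3.3}$$

**Lemma 3.3.** *Let $G$ be transversal at $x$, with data $T,\rho,R,D$ at level $n$. For every sufficiently small $t\in(0,1)$ and every $y$ with $\|y-G(x)\|\le t\rho/4$, there are $u\in R\overline{\mathbb B}$ and $w\in D$ such that*
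$$G(x+tu)=(1-t)y+tJ_nw.$$

*Proof.* On $Q:=R\overline{\mathbb B}\times D$ define $L(u,w):=G(x)+Tu-J_nw$ and
$$g(u,w):=t^{-1}\big[G(x+tu)-G(x)-tTu+(1-t)(G(x)-y)\big].$$
The required equation is $L+g=0$. The map $g$ depends only on $u$. For small $t$ it is Lipschitz with constant $\rho/(4R)$, and hence $\|g\|\le\rho/2$. By (3.2), $LQ\supseteq\rho\overline{\mathbb B}$.

Choose $s_0=q_0\in Q$ with $Lq_0=0$. We define $q_{k+1}\in Q$ and $s_{k+1}$ recursively by
$$Lq_{k+1}=-2^{k+1}\big(Ls_k+g(s_k)\big),\qquad s_{k+1}=s_k+2^{-k-1}(q_{k+1}-q_0).$$
Then $s_k=2^{-k}q_0+\sum_{i=1}^k2^{-i}q_i\in Q$, and $Ls_{k+1}=-g(s_k)$ because $L$ is affine.

The choice of $q_1$ is possible since $\|g(s_0)\|\le\rho/2$. For $k\geq1$, the choice of $q_{k+1}$ is possible since
$$\|Ls_k+g(s_k)\|=\|g(s_k)-g(s_{k-1})\|\le\frac{\rho}{4R}\,2^{-k}\,2R=2^{-k-1}\rho.$$
As $Q$ is bounded and closed, $(s_k)$ converges to a point of $Q$. This point is a zero of $L+g$. ∎

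**Lemma 3.4.** *Let $H$ be transversal at every point of an open set $V\subseteq X$. Suppose that $H(x)=J_nw$, where $n\ge0$, $x\in V$, and $w\in M_n$. For each $\varepsilon>0$ there are $x'\in V$ and $z\in M$ with*
$$H(x')=Jz,\qquad\|x'-x\|+\|\pi_nz-w\|<\varepsilon.$$

*Proof.* Let $\Sigma_m:=\{(\xi,v)\in V\times M_m:H(\xi)=J_mv\}$. By (2.3), the map $(\xi,v)\mapsto(\xi,\theta_mv)$ sends $\Sigma_{m+1}$ into $\Sigma_m$. We claim that its image is dense.

Fix $(\xi,v)\in\Sigma_m$, and take data $\rho,R,D$ for $H$ at $\xi$ at level $m+1$. For small $t>0$ choose $z_t\in M$ with $\|\pi_mz_t-v\|\le t\rho/4$. Then $\|Jz_t-H(\xi)\|\le t\rho/4$. Lemma 3.3 gives $u_t\in R\overline{\mathbb B}$ and $w_t\in D$ such that
$$\big(\xi+tu_t,\ (1-t)\pi_{m+1}z_t+tw_t\big)\in\Sigma_{m+1}.$$
The image of this point is $(\xi+tu_t,(1-t)\pi_mz_t+t\theta_mw_t)$. It tends to $(\xi,v)$ as $t\downarrow0$, because $D$ is bounded. This proves the claim.

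We may assume $\mathbb B(x,\varepsilon)\subseteq V$. Starting from $(\xi_n,v_n)=(x,w)$, choose $(\xi_m,v_m)\in\Sigma_m$ for $m> n$ so that
$$\|\xi_{m+1}-\xi_m\|+\|\theta_mv_{m+1}-v_m\|\le2^{n-m-2}\varepsilon\qquad(m\ge n).$$
Then $\xi_m\to x'\in V$. For each $k$, the sequence $\theta_k\cdots\theta_{m-1}v_m$ converges as $m\to\infty$ to some $w_k\in M_k$. These limits satisfy $\theta_kw_{k+1}=w_k$ and
$$\|x'-x\|+\|w_n-w\|\le\varepsilon/2,\qquad w_0=\lim_m J_mv_m=H(x').$$
Lemma 2.4 provides $z$. ∎

Lemma 3.4 produces values in $JM$. The next proof uses convexity and category to move them into $K$.

**Theorem 3.5.** *Let $U\subseteq X$ be open, $G:U\to Y$, and $\tau>0$. Suppose that $G+y$ is transversal at every point of $U$ whenever $\|y\|<\tau$. Then $G^{-1}(K)$ is dense in $G^{-1}(C)$.*

*Proof.* The map $G$ is continuous, so
$$\Omega:=\{(x,z_1,z_2)\in U\times M\times M:\ 2G(x)=Jz_1+Jz_2,\ \|G(x)-Jz_1\|<\tau\}$$
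is a $G_\delta$ subset of $X\times M\times M$. It is therefore a Baire space. It is also invariant under the exchange of $z_1$ and $z_2$.

We show that the projection $(x,z_1,z_2)\mapsto z_1$ from $\Omega$ to $M$ is open. Fix $(x,z_1,z_2)\in\Omega$, $n\ge1$, and $\varepsilon>0$. Take arbitrarily small open neighborhoods $V\subseteq U$ of $x$ and $O\subseteq M$ of $z_1$ such that $\|G(x')-Jz_1'\|<\tau$ on $V\times O$.

For $z_1'\in O$, put $H_{z_1'}:=2G-Jz_1'$. This map is transversal at each $x'\in V$, by (3.3) applied at $x'$ to $G+y$ with $y=G(x')-Jz_1'$.

Take data $\rho,R,D$ for $H_{z_1}$ at $x$ at level $n$, and note that $H_{z_1}(x)=Jz_2$. Fix $t>0$ so small that Lemma 3.3 applies, $x+tR\overline{\mathbb B}\subseteq V$, and $t\|w-\pi_nz_2\|<\varepsilon/2$ for all $w\in D$.

Let $z_1'\in O$ be such that $e:=J(z_1'-z_1)$ satisfies $\|e\|\le(1-t)t\rho/4$. These points form a neighborhood of $z_1$ in $M$. Lemma 3.3, with $y=Jz_2+e/(1-t)$, gives $u\in R\overline{\mathbb B}$ and $w\in D$ such that
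$$H_{z_1'}(x+tu)=H_{z_1}(x+tu)-e=J_n\big((1-t)\pi_nz_2+tw\big).$$
Lemma 3.4, applied to $H_{z_1'}$, now gives $x'\in V$ and $z_2'\in M$ with $H_{z_1'}(x')=Jz_2'$ and $p_n(z_2'-z_2)<\varepsilon$. Thus $(x',z_1',z_2')\in\Omega$, which proves openness. By symmetry, the projection to $z_2$ is open too.

Preimages of residual sets under continuous open maps are residual. Hence the points of $\Omega$ with $Jz_1\in K$ and $Jz_2\in K$ are dense in $\Omega$. At each such point $G(x)\in K$, by convexity.

Finally, let $G(\bar x)\in C=M_0$. Lemma 3.4 with $n=0$ gives points $(x,z,z)\in\Omega$ with $x$ arbitrarily close to $\bar x$. Consequently $\bar x\in\overline{G^{-1}(K)}$. ∎

**Theorem 3.6.** *Suppose that one of the following conditions holds:*

(a) *$K$ is Fréchet representable and (SC) holds;*

(b) *$K$ has a Banach representation with $0\in\operatorname{int}(y_0+AX-JM)$.*

*Then $\kappa<+\infty$, and for each finite $\ell>\kappa$ there is $\delta>0$ such that*
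$$\mathrm d\big(x,G^{-1}(K)\big)\le\ell\,\mathrm d(G(x),K) \tag{3.4}$$
*for every $\delta$-close map $G:\mathbb B(x,t)\to Y$ with $\ell\,\mathrm d(G(x),K)<t$. In case (a), $G$ is required to be $C^1$.*

*Conversely, if (3.4) holds for all $\delta$-close affine maps on $X$, for some $\ell,\delta>0$, then (SC) holds.*

*Proof.* In both cases $0\in\operatorname{int}(y_0+AX-C)$, so $\kappa<+\infty$. Take $\delta$ and $\bar x$ from Proposition 3.1; we are free to decrease $\delta$. The point $\bar x$ lies in the open set
$$U:=\{x'\in\mathbb B(x,t):\|G(x')-y_0\|<\delta'\},\qquad\delta':=\delta+(\|A\|+\delta)\ell\delta.$$
It suffices to verify the hypothesis of Theorem 3.5 on $U$, since then $\bar x\in\overline{G^{-1}(K)}$.

In case (a), arrange that $\delta'\le\sigma/2$. Let $x'\in U$ and $\|y\|<\sigma/2$, and put $T=G'(x')$. By (SC) and (2.3),
$$0\in\operatorname{int}\big(G(x')+y+TX-J_nM_n\big)\quad\text{for every }n.$$
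Lemma 2.1 gives (3.2) for $G+y$ at $x'$. Since $G'$ is continuous, $G-T$ has arbitrarily small Lipschitz constants near $x'$. Thus $G+y$ is transversal at $x'$.

In case (b), all levels $n\ge1$ coincide with $(Z,M,J)$. Lemma 2.1 gives $\rho,R,D$ with $2\rho\overline{\mathbb B}\subseteq y_0+A(R\overline{\mathbb B})-JD$. Arrange that $\delta'\le\rho/2$ and $\delta\le\rho/(4R)$. For $\|y\|<\rho/2$, the map $G+y$ is then transversal on $U$, with data $A,\rho,R,D$.

For the converse, apply (3.4) at $x=0$ to $G(u)=y+Tu$. ∎

## 4. Stability under perturbations

Let $\mathcal P$ be the space of Lipschitz maps $E:\mathbb B(x_0,r)\to Y$, normed by
$$\|E\|:=\max\{\|E(x_0)\|,\operatorname{Lip}E\}.$$
Let $\mathcal P^1$ and $\mathcal A$ be its subspaces of $C^1$ maps and of affine maps. We identify $y\in Y$ with a constant map. For $E\in\mathcal P$, the set $\mathcal S(E)$ consists of the solutions of (1.2) in $\mathbb B(x_0,r)$.

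**Definition 4.1.** Let $\mathcal E$ be a linear subspace of $\mathcal P$ containing the constants. We say that $\mathcal S$ is

(a) *lower semicontinuous on $\mathcal E$* at $(0,x_0)$ if $\mathrm d(x_0,\mathcal S(E))\to0$ as $E\to0$ in $\mathcal E$;

(b) *Lipschitz-like on $\mathcal E$* around $(0,x_0)$ if there are $\ell,\varepsilon>0$ such that
$$\mathcal S(E_1)\cap\mathbb B(x_0,\varepsilon)\subseteq\mathcal S(E_2)+\ell\|E_1-E_2\|\overline{\mathbb B}\quad\text{for }E_i\in\mathcal E,\ \|E_i\|<\varepsilon. \tag{4.1}$$

The infimum of the numbers $\ell$ in (b) is the *exact Lipschitzian bound* $\operatorname{lip}_{\mathcal E}\mathcal S$.

We omit the reference point from now on. By (2.1), for each $\delta>0$ there is $t\in(0,r/2)$ such that

$$(F+E)|_{\mathbb B(x,t)}\text{ is }\delta\text{-close whenever }\|E\|\text{ and }\|x-x_0\|\text{ are small enough}. \tag{4.2}$$

### 4.1. Lower semicontinuity

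**Theorem 4.2.** *Let $K$ be Fréchet representable and $F$ of class $C^1$. If (SC) holds, then $\mathcal S$ is lower semicontinuous on $\mathcal P^1$. If $F$ is affine, then (SC), lower semicontinuity on $\mathcal A$, and lower semicontinuity on $\mathcal P^1$ are equivalent.*

*Proof.* Under (SC), Theorem 3.6 and (4.2) give $\mathrm d(x_0,\mathcal S(E))\le\ell\|E(x_0)\|$ for all small $E\in\mathcal P^1$. If $F$ is affine and $\mathcal S$ is lower semicontinuous on $\mathcal A$, the perturbations $E(x)=y-y_0+(T-A)(x-x_0)$ give (SC). ∎

For some operators $A$, condition (SC) itself forces $K$ to be representable.

**Proposition 4.3.** *Let $A$ be a norm limit of finite-rank operators and let $K$ be any convex set. Then (SC) implies $\operatorname{ri}K\neq\emptyset$.*

*Proof.* After a translation, $y_0=0$. Choose $T_0=\sum_{i=1}^mx_i^*\otimes v_i$ with $\|T_0-A\|<\sigma$, and put $N=T_0X$. By (SC), $\sigma\mathbb B\subseteq K+N$.

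We first show that every linear functional $\varphi$ on $Y$ that is bounded above on $K$ is continuous. Otherwise $\ker\varphi$ is dense. Moving the $v_i$ slightly gives an operator $T$ with $\|T-A\|<\sigma$ and $\varphi T=0$. There is also $y\in\sigma\mathbb B$ with $\varphi(y)>\sup_K\varphi$. Then $y+TX$ misses $K$, contrary to (SC).

It follows that $L:=\operatorname{span}K$ is closed, since it is an intersection of kernels of such functionals. Choose a polytope $\Delta\subseteq K$ containing $0$ whose span contains $N\cap L$, and fix $k_0\in\operatorname{ri}\Delta$. Given $v\in L$, write $tv=k+n$ with $t>0$, $k\in K$, and $n\in N\cap L$. For small $\varepsilon>0$,
$$k_0+\varepsilon tv=\varepsilon k+(1-\varepsilon)\frac{k_0+\varepsilon n}{1-\varepsilon}\in\varepsilon K+(1-\varepsilon)\Delta\subseteq K.$$
So the Minkowski functional $p$ of $K-k_0$ is finite on $L$.

By the Hahn–Banach theorem, $p$ is the supremum of its linear minorants. Each of them is bounded above on $K$ and extends linearly to $Y$, so it is continuous. Thus $p$ is finite, convex, and lower semicontinuous on the Banach space $L$, and hence continuous. Therefore $k_0\in\operatorname{ri}K$. ∎

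### 4.2. Lipschitz-like continuity

The next two results hold for every convex set $K$.

**Proposition 4.4.** *Let $\mathcal E$ be as in Definition 4.1. The map $\mathcal S$ is Lipschitz-like on $\mathcal E$ if and only if $\kappa<+\infty$ and, for some $\varepsilon>0$,*
$$(F+E)^{-1}(C)\cap\mathbb B(x_0,\varepsilon)\subseteq\overline{\mathcal S(E)}\quad\text{for }E\in\mathcal E,\ \|E\|<\varepsilon. \tag{4.3}$$
*In that case $\operatorname{lip}_{\mathcal E}\mathcal S=\kappa$.*

*Proof.* Assume (4.1). For small $t>0$ and $\|y\|=t$, there is $x\in\mathcal S(y)$ with $\|x-x_0\|\le\ell t$. For $\|y^*\|=1$ it follows that
$$h(y^*)\ge\langle y^*,F(x)+y-y_0\rangle\ge\langle y^*,y\rangle-\ell t\|A^*y^*\|-\ell t\,\omega(2\ell t).$$
Taking the supremum over $y$ gives $\beta_{1/(\ell t)}\ge1/\ell-\omega(2\ell t)$. Hence $\kappa\le\ell$.

Next, let $x$ and $E$ be as in (4.3). There are arbitrarily small $y$ with $(F+E)(x)+y\in K$, that is, with $x\in\mathcal S(E+y)$. By (4.1), $\mathrm d(x,\mathcal S(E))\le\ell\|y\|$. This proves (4.3).

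Conversely, assume (4.3) and fix a finite $\ell>\kappa$. Let $\eta>0$ be small, let $E_1,E_2\in\mathcal E$ have norm less than $\eta$, and let $x\in\mathcal S(E_1)\cap\mathbb B(x_0,\eta)$. Then
$$\mathrm d((F+E_2)(x),C)\le\|E_1(x)-E_2(x)\|\le(1+\eta)\|E_1-E_2\|.$$
By (4.2) and Proposition 3.1, there is $\bar x\in(F+E_2)^{-1}(C)$ with $\|\bar x-x\|\le\ell(1+\eta)\|E_1-E_2\|$. For small $\eta$, (4.3) gives $\bar x\in\overline{\mathcal S(E_2)}$. Thus (4.1) holds with any constant larger than $\ell(1+\eta)$, and so $\operatorname{lip}_{\mathcal E}\mathcal S\le\kappa$. ∎

A *bump function* is a nonzero real function with bounded support. Every reflexive space has an equivalent norm that is $C^1$ away from the origin [5, Chapter VII], and hence has a Lipschitz $C^1$ bump function.

**Lemma 4.5.** *Condition (SC) holds in each of the following cases:*

(i) *$\mathcal S$ is Lipschitz-like on $\mathcal P$;*

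(ii) *$\mathcal S$ is Lipschitz-like on $\mathcal P^1$, $F$ is $C^1$, and $X$ has a Lipschitz $C^1$ bump function.*

*Proof.* Let $\ell,\varepsilon$ be as in (4.1). Choose a Lipschitz function $\chi:X\to[0,1]$ that equals $1$ on some ball $a\mathbb B$ and vanishes outside $\frac12\mathbb B$. In case (ii) it can be chosen of class $C^1$. For $t\in(0,r)$ put
$$E_t(x):=-\chi\big((x-x_0)/t\big)\,\big[F(x)-y_0-A(x-x_0)\big].$$
Then $\|E_t\|\le(1+\operatorname{Lip}\chi)\,\omega(t)$. Fix $t$ with $\|E_t\|<\varepsilon/2$, and fix $0<\sigma<\min\{\varepsilon/2,\,at/\ell\}$.

Given $y$ and $T$ as in (SC), put
$$E_1:=E_t+(T-A)(\cdot-x_0),\qquad E_2:=E_1+y-y_0.$$
Since $x_0\in\mathcal S(E_1)$, (4.1) gives a point $x\in\mathcal S(E_2)\cap\mathbb B(x_0,at)$. At this point, $y+T(x-x_0)=F(x)+E_2(x)\in K$. ∎

We can now prove the main result.

**Theorem 4.6.** *Assume (2.1).*

(i) *If $K$ is Banach representable, then*
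$$\mathrm{(R)}\iff\mathrm{(SC)}\iff\mathcal S\text{ is Lipschitz-like on }\mathcal P.$$
*When these conditions hold, $\operatorname{lip}_{\mathcal P}\mathcal S=\kappa$.*

(ii) *Let $K$ be Fréchet representable and $F$ of class $C^1$. If (SC) holds, then $\mathcal S$ is Lipschitz-like on $\mathcal P^1$ and $\operatorname{lip}_{\mathcal P^1}\mathcal S=\kappa$. Conversely, Lipschitz-like continuity on $\mathcal P^1$ implies (SC) provided that $F$ is affine or $X$ has a Lipschitz $C^1$ bump function, in particular if $X$ is reflexive.*

*Proof.* In (i), condition (R) implies hypothesis (b) of Theorem 3.6, because $K\subseteq JM$. In (ii), condition (SC) is hypothesis (a). In both cases $\kappa<+\infty$.

By (4.2), estimate (3.4) applies to $G=F+E$ at points near $x_0$, for small $E$ in $\mathcal P$ or $\mathcal P^1$, respectively. At points where $G(x)\in C$ its right-hand side vanishes, which gives (4.3). Proposition 4.4 now yields Lipschitz-like continuity and the value of the bound.

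The converse statements follow from Lemma 4.5 and, for affine $F$, from Theorem 4.2. Finally, (SC) implies (R). ∎

**Corollary 4.7.** *Suppose that $K$ is residual in $C$, or that $K$ is a cone with $\operatorname{srec}K\ne\emptyset$. Let $\mathcal E$ be as in Definition 4.1. Then $\mathcal S$ is Lipschitz-like on $\mathcal E$ if and only if*
$$0\in\operatorname{int}(y_0+AX-C), \tag{4.4}$$
*and in that case $\operatorname{lip}_{\mathcal E}\mathcal S=\kappa$.*

*Proof.* By Proposition 2.3, (4.4) implies hypothesis (b) of Theorem 3.6, so sufficiency follows as above. Conversely, Lipschitz-like continuity gives $\kappa<+\infty$. Proposition 3.1, applied to $G(u)=y+Au$ with $y$ near $y_0$, then gives (4.4). ∎

**Corollary 4.8.** *Let $K$ be any convex set, and let $A$ be a norm limit of finite-rank operators, as is the case when $\dim X<\infty$. Then $\mathcal S$ is Lipschitz-like on $\mathcal P$ if and only if $\operatorname{ri}K\neq\emptyset$ and (4.4) holds.*

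*Proof.* Necessity follows from Lemma 4.5 and Proposition 4.3. Sufficiency follows from Corollary 4.7. ∎

*Remark 4.1.* Corollary 4.7 contains both parts of [14, Theorem 4.12]. The hypotheses there imply $\operatorname{srec}K\ne\emptyset$. For $r\le R$, the $C^2$ seminorm $\|\cdot\|_R$ used there satisfies $\|E\|\le(1+r)\|E\|_R$, with $\|y\|_R=\|y\|$ for constants. Since $r$ can be taken arbitrarily small, the exact bound for that seminorm is also $\kappa$.

(a) The assumption $-y_0\in\operatorname{int}\mathrm R(T_{x_0})$ in part (i) of that theorem is (4.4). It is therefore necessary as well as sufficient. Reflexivity, the $\gamma$-condition, second derivatives, the normed inverse, and the restrictions on the ranges of $E'$ and $E''$ can all be dropped.

(b) In part (ii), $Y_0:=\mathrm R(T_{x_0})=AX-C$ is closed and contains $C$, by [14, Remark 3.1]. It is thus a closed subspace. Near $x_0$, the map $F$ takes values in $Y_0$ by [14, Lemma 2.6], and the admissible perturbations do so by their definition. Corollary 4.7 therefore applies with $Y_0$ in place of $Y$.

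(c) In the setting of (b), $\kappa\le\|T_{x_0}^{-1}\|_{\rm d}$. Indeed, let $y^*\in Y_0^*$ satisfy $h(y^*)<+\infty$, so that $y^*\le0$ on $C$. If $Au\in C-y$, then $\langle y^*,y\rangle\le\|A^*y^*\|\,\|u\|$. Hence $\|y^*\|\le\|T_{x_0}^{-1}\|_{\rm d}\|A^*y^*\|$.

The gap between the two bounds can be arbitrarily large. Take $K=\mathbb R^2_+$ with the maximum norm, $x_0=0$, and $F(x)=(x,1+\epsilon x)$ with $0<\epsilon<1$. Then $\kappa=1$, whereas $\|T_{x_0}^{-1}\|_{\rm d}=1/\epsilon$.

Two examples clarify the hypotheses of Theorem 4.6(ii). The first shows that (SC) cannot be weakened to (R), and that the theorem does not reduce to Robinson's theorem by a lifting.

*Example 4.1.* Let $W:=\{w\in\ell^2:\|w\|_W^2:=\sum_kk^2w_k^2<\infty\}$. For $p\in\{1,2\}$, put $X=\ell^2(\mathbb N^2)$ and $Y=X\times\ell^p(\mathbb N^2)$ with the sum norm. Write $u_n$ for the $n$th row of an array $u$. Define
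$$K_p:=\{(u,v)\in Y:\ u_n-nv_n\in W\text{ for all }n\},\qquad F(x)=Ax=(x,0),\qquad x_0=0.$$
With the norm of $Y$ and the seminorms $\|u_n-nv_n\|_W$, the subspace $K_p$ is a Fréchet space, so it is Fréchet representable. It is a dense proper subspace of $Y$, so $\operatorname{srec}K_p=\emptyset$.

Given $v$, we can choose $u_n\in nv_n+W$ with $\|u_n\|\le2^{-n}$. Therefore $AX+K_p=Y$, and (R) holds for both values of $p$.

*The case $p=2$.* Fix $n$, and let $Bx$ have $n$th row $x_n/n$ and all other rows zero. Choose a small $a\in X$ with $a_n\notin W$, and put $E(x)=(a,Bx)$. The $n$th constraint becomes $a_n\in W$, so $\mathcal S(E)=\emptyset$. Yet $\|E\|=\max\{\|a\|,1/n\}$ can be arbitrarily small.

*The case $p=1$.* Here (SC) holds. If $\|T-A\|<1$, the first component of $T$ is invertible, so $TX$ is the graph of an operator $B:X\to\ell^1(\mathbb N^2)$. This operator is compact by Pitt's theorem. Hence, writing $B_nx=(Bx)_n$, we can find $R_n\in\mathcal L(X,\ell^2)$ with finitely supported values and $\|nB_n-R_n\|\le2^{-n-1}$.

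Given $(a,b)\in Y$, choose $c_n\in a_n-nb_n+W$ with $\|c_n\|\le2^{-n}$. By the contraction principle there is $x\in X$ with
$$x_n=(nB_n-R_n)x-c_n\quad\text{for all }n.$$
Then $(a+x,b+Bx)\in K_1$, which proves (SC). Thus Theorem 4.6(ii) applies to every $C^1$ map $F$ with $F(0)=0$ and $F'(0)=A$.

However, there is no closed convex set $N$ in a Banach space, with a bounded operator $P$, such that $PN\subseteq K_1$ and $0\in\operatorname{int}(AX-PN)$. Suppose there were. By Lemma 2.1, for some bounded closed convex $D\subseteq N$, the second components of $PD$ cover a ball $\rho\overline{\mathbb B}$.

Fix $n$ and write $Pz=(u,v)$. The seminorm $z\mapsto\|u_n-nv_n\|_W$ is finite and lower semicontinuous on $D$. By Baire's theorem it is bounded on a relatively open subset of $D$. Contracting $D$ toward a point of that subset shows that it is bounded on all of $D$. Hence $u_{nk}-nv_{nk}\to0$ as $k\to\infty$, uniformly on $D$. Taking $v=\rho e_{nk}$ gives $n\rho\le\sup_{z\in D}\|Pz\|$ for every $n$, which is impossible.

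The second example, a Bernstein-type construction, shows that representability cannot be omitted.

*Example 4.2.* Let $X=\ell^2$, and let $Y$ be the Hilbert sum of the tensor powers $X^{\otimes m}$, $m\ge1$. Put
$$F(x)=(x^{\otimes m}/m!)_{m\ge1},\qquad x_0=0.$$
Then $F$ is $C^\infty$ and $A$ is an isometric embedding. By a Vandermonde argument, the vectors $F(x)$, $x\ne0$, are linearly independent. Let $N$ be their span. Let $N_m$ be the set of linear combinations of at most $m$ of them; it is an analytic set.

Let $L\subseteq Y$ be a closed infinite-dimensional subspace. We claim that $L\cap(N+V)$ is meager in $L$ for every finite-dimensional subspace $V$. Otherwise some $L\cap(N_m+V)$ is nonmeager. By Pettis' theorem [13, Theorem 9.9], its difference set is a neighborhood of $0$ in $L$, so $L\subseteq N_{2m}+V$. Then $L\cap N$ has finite codimension in $L$ and lies in some $N_{m'}$. This is impossible, since a subspace whose vectors all have at most $m'$ nonzero coordinates in a Hamel basis has dimension at most $m'$.

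By the Kuratowski–Ulam theorem [13, Theorem 8.41] and induction on $k$, the $k$-tuples that are linearly dependent modulo $N$ form a meager subset of $L^k$. Mycielski's theorem [13, Theorem 19.1] gives a Cantor set in $L$ whose tuples of distinct points avoid all these meager sets. Thus $L$ contains continuum many vectors that are independent modulo $N$.

There are only continuum many subspaces $L$. Transfinite recursion therefore gives vectors $v_L\in L$, one for each $L$, that are independent modulo $N$. Choose a linear functional $\varphi$ on $Y$ with $\varphi|_N=0$ and $\varphi(v_L)=1$ for all $L$, and put $K:=\ker\varphi$.

If $\|T-A\|<1$, then $TX$ is closed and infinite-dimensional, so $TX+K=Y$. Hence (SC) holds. Nevertheless, $\mathcal S(y)=\emptyset$ for every constant $y\notin K$, so $\mathcal S$ is not even lower semicontinuous.
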